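# The Limits of User Interaction in Dinkelbach-Type Methods for Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how fast a Dinkelbach-type method can be made when a decision maker, who sees all earlier iterates, chooses the weights and the convex approximation of the max function in every auxiliary problem. We consider convex problems with $m$ ratios on a compact set, with denominators between $1$ and $\kappa$ and an optimal set of dimension at most $d$. The parameter of the method is never below the best objective value found so far. In this setting the best worst-case asymptotic convergence factor is exactly $(1-1/r)(1-1/\kappa)$, where $r=\min\{m,d+1\}$. A simple choice of weights attains it, and randomization does not improve it. For $m,\kappa\ge2$, the best deterministic rule needs $\Theta(\min\{m,\kappa\}\log((1+\kappa/m)/\tau))$ iterations to reduce a known error bound by a factor $\tau\le1/2$. Finally, we give a fixed linear problem on a box in $\mathbb R^4$ on which the classical normalized method converges only linearly, although all its auxiliary problems have unique solutions.

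**Keywords.** Generalized fractional programming, user interaction, lower bounds, convergence factor, normalization

## 1 Introduction

A method with adjustable ingredients invites its user to tune them. Before spending effort on this, a decision maker would like to know how much any tuning can achieve. In this paper we answer that question for the Dinkelbach-type methods of generalized fractional programming (GFP), where the largest of $m$ ratios is minimized.

For one ratio, the method of Dinkelbach [1967] converges superlinearly [Schaible, 1976], and the optimal rates were recently determined by Wang, Chen and Xia [2027]. For several ratios, the method of Crouzeix, Ferland and Schaible [1985] multiplies the error by at most $1-1/\kappa$ per iteration, where $\kappa$ is the quotient of the largest and the smallest value of the denominators. One may also weight the terms of the auxiliary problem [Crouzeix and Ferland, 1991]. Normalizing them by the denominators at the last iterate gives superlinear convergence, provided that the iterates converge [Crouzeix, Ferland and Schaible, 1986]. Higher orders are known under regularity conditions [Barrodale, Powell and Roberts, 1972, Flachs, 1985, Borde and Crouzeix, 1987]. In the opposite direction, Cheney and Powell [1987] exhibit linear convergence on a rational approximation problem that has no optimal solution. Birbil, Frenk and Zhang [2004] add a further freedom. They replace the max function by a generic convex increasing approximation, whose parameter is set by the user, and they combine it with normalization. Their bound for reducing the error by a factor $\tau$ is of order $\kappa/\tau$ iterations.

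Our main idea is to grant the decision maker all these freedoms anew in each iteration, and to solve the resulting minimax problem. For convex problems on a compact set whose optimal set has dimension at most $d$, the best worst-case asymptotic factor is

$$\rho(r,\kappa):=\Big(1-\frac1r\Big)\Big(1-\frac1\kappa\Big),\qquad r:=\min\{m,d+1\}.\tag{1.1}$$

The lower bound is Theorem 3.1. It shows that, with two ratios and a segment of optimal solutions, no rule for selecting weights or approximations from the earlier iterates guarantees superlinear convergence. The upper bound is Theorem 4.1. To our knowledge, the best factor previously known for these methods under the same assumptions, with $r\ge2$, was $1-1/\kappa$. Unlike that factor, (1.1) stays away from one as $\kappa$ grows. Theorems 3.2 and 4.2 determine the optimal number of iterations up to an absolute constant. Theorem 5.1 shows that normalization is not an optimal rule. It also shows that convergence of the iterates cannot be dropped from the superlinear convergence theorem of 1986, even for linear data.

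These results concern constrained auxiliary problems whose parameter is at least the best objective value found so far. The lower bounds do not apply to methods that update the parameter differently. Examples are bisection, the superlinear method of Gugat [1996], the dual method of Barros *et al.* [1996] and the interior point method of Nesterov and Nemirovskii [1995].

## 2 Generalized Fractional Programming and The Interactive Method

We study the problem

$$\lambda^*:=\min_{x\in X}p(x),\qquad p(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},\tag{P}$$

where $I:=\{1,\dots,m\}$. We write $f:=(f_i)_{i\in I}$ and $g:=(g_i)_{i\in I}$, and $\mathbf 1$ denotes the vector of ones.

**Assumption 2.1** *The set $X\subseteq\mathbb R^n$ is nonempty, compact and convex. On $X$, each $f_i$ is continuous and convex, each $g_i$ is continuous and concave, and $1\le g_i\le\kappa$. For each $i$, either $f_i\ge0$ on $X$ or $g_i$ is affine.*

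The bound $g_i\ge1$ only fixes a common scale. Every ratio is quasiconvex, and so the optimal set $X^*$ is nonempty, compact and convex. Let $\mathcal P(m,\kappa,d)$ be the class of such problems with $\dim X^*\le d$ and arbitrary $n$, each with a starting point $x_0\in X$. We allow $d=\infty$.

Introducing the slack vector $\sigma(\lambda,x):=\lambda g(x)-f(x)$, we have

$$\lambda-p(x)=\min_{i\in I}\frac{\sigma_i(\lambda,x)}{g_i(x)}.\tag{2.1}$$

A *merit function* is a continuous convex function $\Pi:-\mathbb R^m_+\to\mathbb R$ such that $\Pi(y)<\Pi(y')$ whenever $y_i<y_i'$ for all $i$. For $\lambda\ge\lambda^*$ it defines the auxiliary problem

$$\min\{\Pi(-\sigma(\lambda,x)):\ x\in X,\ \sigma(\lambda,x)\ge0\}.\tag{$P_\lambda^\Pi$}$$

**Algorithm 2.1** Interactive Method

1. Set $u_0:=p(x_0)$ and $k:=1$.
2. The decision maker selects $\lambda_k\in[u_{k-1},u_0]$ and a merit function $\Pi^k$.
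3. Compute an optimal solution $x_k$ of $(P_{\lambda_k}^{\Pi^k})$. Set $u_k:=\min\{u_{k-1},p(x_k)\}$, increase $k$ by one and go to Step 2.

The error after $k$ iterations is $E_k:=u_k-\lambda^*$. A *rule* is an arbitrary map that assigns the selection in Step 2 to each history $(x_j,f(x_j),g(x_j))_{j<k}$. A *randomized rule* is a rule drawn at random, with selections that depend measurably on the draw. The usual parameter is $\lambda_k=u_{k-1}$, but a rule may also return to an old parameter and try another merit function.

**Example 2.1** *Let $\lambda_k=u_{k-1}$ and $\Pi^k(y)=\max_i y_i/w_i$. The weights $w=\mathbf 1$ give the original method of Crouzeix, Ferland and Schaible, and $w=g(x_{k-1})$ gives the normalized method. Birbil, Frenk and Zhang use instead*

$$\Pi^k(y)=\varepsilon\,\Pi_m\Big(\frac{y_1}{\varepsilon w_1},\dots,\frac{y_m}{\varepsilon w_m}\Big),$$

*where $\Pi_m$ is convex and increasing and $0\le\varepsilon\Pi_m(y/\varepsilon)-\max_iy_i\le\beta_m(\varepsilon)$ on $\mathbb R^m$. This is a merit function, because $t\mapsto\Pi_m(y+t\mathbf 1)-t$ is convex and bounded, hence constant.*

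*Their Algorithms 3.1 and 4.1 continue only while some point of $X$ has negative merit. In that case the constraint $\sigma\ge0$ is redundant, and a minimizer is an admissible next iterate. Our lower bounds therefore cover both algorithms, whatever $\Pi_m$ and $\varepsilon$ are used in each iteration.*

## 3 The Lower Bounds

A merit function controls the slack vector of the next iterate, but by (2.1) the progress also depends on its denominators. We construct feasible sets on which every efficient slack vector comes with a large denominator in a position of nearly smallest slack.

### 3.1 A Family of Difficult Problems

Let $m\ge2$, $\kappa>1$ and $\delta>0$, and let $\Phi\in C^2[0,1]$ satisfy

$$\Phi(0)=0,\qquad\Phi''>0,\qquad m<\Phi'\le m-1+\kappa.\tag{3.1}$$

Put $a(\lambda):=\Phi'(\lambda)-m+1\in(1,\kappa]$. For $\eta>0$ define

$$H(s):=\sum_{j\in I}s_j+\frac\eta2\|s\|^2,\qquad\Sigma:=\{(\lambda,s)\in[0,1]\times\mathbb R^m_+:H(s)=\Phi(\lambda)\}.$$

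On $\Sigma$ we have $\sum_js_j\le\Phi(\lambda)$, and so $\Sigma$ is compact. For $(\lambda,s)\in\Sigma$ and $i\in I$, let $b_i(\lambda,s)\in\mathbb R^m$ be the vector with $i$th component

$$\gamma_i(\lambda,s):=\frac{a(\lambda)-\eta\sum_{j\ne i}s_j}{1+\eta s_i}\le\kappa$$

and all other components equal to one. This definition ensures that

$$\nabla H(s)^\top b_i(\lambda,s)=\Phi'(\lambda).\tag{3.2}$$

Since $\sum_js_j\le\Phi(1)$ and $a(\lambda)\ge a(0)>1$, we can fix $\eta\in(0,1)$ so small that

$$\eta m\kappa^2<\min\Phi'',\qquad\eta m\le\delta,\qquad\gamma_i(\lambda,s)\ge\max\Big\{1,\frac{a(\lambda)}{1+\delta}\Big\}\ \text{ on }\Sigma.\tag{3.3}$$

We work in $\mathbb R^m\times\mathbb R^m$, with $f$ and $g$ the projections on the first and the second factor. Let $x_0:=(\mathbf 1,\mathbf 1)$ and

$$z_i(\lambda,s):=\big(\lambda b_i(\lambda,s)-s,\ b_i(\lambda,s)\big),$$

so that $p(x_0)=1$ and $\sigma(\lambda,z_i(\lambda,s))=s$. Finally, for $\theta\in(0,\eta)$ introduce

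$$L_\theta(\lambda,s):=\arg\min_{j\in I}\,(s_j+j\theta\lambda),\qquad F_\theta(\lambda,s):=\operatorname{conv}\{z_i(\lambda,s):i\in L_\theta(\lambda,s)\},$$

and the feasible set

$$X_\theta:=\operatorname{conv}\big(\{x_0\}\cup\{z_i(\lambda,s):(\lambda,s)\in\Sigma,\ i\in L_\theta(\lambda,s)\}\big).$$

The condition $i\in L_\theta(\lambda,s)$ is closed, so the generating set and $X_\theta$ are compact. By (3.3), Assumption 2.1 holds.

**Lemma 3.1** *For $x\in X_\theta$ and $\mu\in[0,1]$ we have $H(\sigma(\mu,x))\le\Phi(\mu)$. If equality holds and $s:=\sigma(\mu,x)$, then $(\mu,s)\in\Sigma$ and $x\in F_\theta(\mu,s)$. Moreover, $\lambda^*=0$ and $\dim X^*\le m-1$.*

*Proof.* Let $(\lambda,s)\in\Sigma$, $i\in I$, $z=z_i(\lambda,s)$ and $b=b_i(\lambda,s)$. Then $\sigma(\mu,z)=s+(\mu-\lambda)b$ and $\|b\|^2\le m\kappa^2$. For $\mu\neq\lambda$, relations (3.2), (3.3) and Taylor's theorem give

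$$H(\sigma(\mu,z))=\Phi(\lambda)+(\mu-\lambda)\Phi'(\lambda)+\frac\eta2(\mu-\lambda)^2\|b\|^2<\Phi(\mu).\tag{3.4}$$

For $\mu=\lambda$ the two sides are equal. We also have $H(\sigma(\mu,x_0))\le0\le\Phi(\mu)$, where the first inequality is tight only at $\mu=1$ and the second only at $\mu=0$.

Since $\sigma(\mu,\cdot)$ is linear and $H$ is strictly convex, the inequality extends to $X_\theta$. Equality for a convex combination requires that all generators with positive coefficient have parameter $\mu$ and one common slack vector $s$. This proves the second claim.

If $p(x)\le0$, then $\sigma(0,x)\ge0$ and $H(\sigma(0,x))\le0$. Hence $\sigma(0,x)=0$ and $x\in F_\theta(0,0)$. On this set $p=0$, and its dimension is at most $m-1$. □

By (3.4) with $\mu=0$, every $z_i(\lambda,s)$ with $\lambda>0$ has a positive objective value.

**Lemma 3.2** *For every $\lambda\in(0,1]$ and every merit function $\Pi$ there is a vector $s=s(\lambda,\Pi)$, independent of $\theta$, such that $(\lambda,s)\in\Sigma$ and the optimal set of $(P^\Pi_\lambda)$ on $X_\theta$ is $F_\theta(\lambda,s)$. For every $i\in L_\theta(\lambda,s)$,*

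$$\lambda-p(z_i(\lambda,s))\le(1+\delta)^2\,\frac{\Phi(\lambda)}{m\,a(\lambda)}.\tag{3.5}$$

*Proof.* Minimize $\Pi(-s)$ over the compact convex set $S:=\{s\ge0:H(s)\le\Phi(\lambda)\}$. Every minimizer satisfies $H(s)=\Phi(\lambda)$, since otherwise $s+t\mathbf 1$ is better for small $t>0$. The midpoint of two distinct minimizers would be a minimizer violating this equation. Hence there is a unique minimizer $s$.

By Lemma 3.1, the slack vectors of all feasible points of $(P^\Pi_\lambda)$ belong to $S$, and the points with slack vector $s$ are exactly those of $F_\theta(\lambda,s)$. This shows the first part.

Let now $i\in L_\theta(\lambda,s)$. Using $m\lambda\le\Phi(\lambda)$ and (3.3), we obtain

$$s_i\le\min_js_j+m\theta\lambda\le\frac{\Phi(\lambda)}m+\eta\Phi(\lambda)\le(1+\delta)\frac{\Phi(\lambda)}m.$$

By (2.1), the left side of (3.5) is at most $s_i/\gamma_i(\lambda,s)$. Applying (3.3) once more yields the result. □

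The parameter $\theta$ hides the places where the auxiliary problem has several solutions.

**Lemma 3.3** *For every rule, the following holds for all but countably many $\theta$. Each auxiliary problem met on $X_\theta$ has a unique solution, and this solution satisfies (3.5). For a randomized rule, the same holds with probability one for almost every $\theta$.*

*Proof.* We build a tree of histories without reference to $\theta$. Its root is $(x_0)$. At a node $(x_0,\dots,x_{k-1})$ the rule selects some pair $(\lambda,\Pi)$. The $m$ children of the node are obtained by appending $z_i(\lambda,s(\lambda,\Pi))$ for $i\in I$. By induction, all objective values in the tree are positive and all selected parameters lie in $(0,1]$.

The tree is countable, and so it produces countably many pairs $(\lambda,s)$. For each pair, an equation $s_j+j\theta\lambda=s_l+l\theta\lambda$ with $j\ne l$ holds for only finitely many $\theta$. Exclude all these values. For the remaining $\theta$, every set $L_\theta(\lambda,s)$ in the tree is a singleton. By Lemma 3.2 and induction, the run on $X_\theta$ follows a branch of the tree and has unique solutions. The randomized statement follows from Fubini's theorem. □

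### 3.2 Convergence Factor and Number of Iterations

**Theorem 3.1** *Let $r=\min\{m,d+1\}\ge2$, $\kappa>1$ and $0<q<\rho(r,\kappa)$. There is a family of problems in $\mathcal P(m,\kappa,d)$, indexed by $\theta$ in an interval, with linear $f$ and $g$ and with $E_0=1$, that has the following property. For every rule and all but countably many $\theta$, every auxiliary problem met has a unique solution and*

$$E_k\ge qE_{k-1}\quad\text{for all }k\ge1.$$

*For a randomized rule this holds with probability one for almost every $\theta$.*

*Proof.* Suppose first that $r=m$. Select $\kappa'\in(1,\kappa)$ and $\delta>0$ with $(1+\delta)^2(1-\rho(m,\kappa'))\le1-q$, and take

$$\Phi(\lambda):=(m-1+\kappa')\lambda+\tfrac12(\kappa-\kappa')\lambda^2.$$

Then (3.1) holds and $a(\lambda)\ge\kappa'$. Since $\Phi(\lambda)\le\lambda\Phi'(\lambda)=\lambda(a(\lambda)+m-1)$, we find

$$\frac{\Phi(\lambda)}{m\,a(\lambda)}\le\frac\lambda m\Big(1+\frac{m-1}{\kappa'}\Big)=\lambda\,(1-\rho(m,\kappa')).$$

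Lemma 3.3 now gives $p(x_k)\ge q\lambda_k\ge qu_{k-1}$. As $\lambda^*=0$, the claim follows.

If $r<m$, construct the family with $r$ ratios and repeat the last ratio $m-r$ times. Repeating the last argument turns a merit function of $m$ variables into one of $r$ variables, and so the first case applies. □

The family is fixed before the rule. Hence the decision maker may know $f$, $g$, $\lambda^*$ and the whole construction except for $\theta$. By Lemma 3.2, even a decision maker who knows $\theta$ is subject to the same bound if the solver breaks ties unfavorably.

Over a finite number of iterations, neither a curved feasible set nor multiple optimal solutions are needed.

**Theorem 3.2** *Let $m\ge2$, $\kappa\ge2$ and $0<\tau\le1/2$. For every rule there is a problem in $\mathcal P(m,\kappa,0)$, with linear $f$ and $g$, a polytope $X$ and $E_0=1$, on which $E_N\le\tau$ requires*

$$N\ge\frac1{21}\min\{m,\kappa\}\log\frac{1+\kappa/m}\tau.\tag{3.6}$$

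*Proof.* Put $\nu:=\min\{m,\kappa\}$. Since $\rho(m,\kappa)\ge(1-1/\nu)^2\ge4^{-2/\nu}>\exp(-3/\nu)$, Theorem 3.1 with $d=\infty$ gives a set $X_\theta$ on which the rule needs at least $N_1:=\frac\nu3\log\frac1\tau$ iterations. If $\kappa\le4m$, then $1+\kappa/m\le\tau^{-3}$, and so $N_1$ is at least the right side of (3.6).

If $\kappa>4m$, let $\ell:=\log(\kappa/(2m))$ and apply Section 3.1 with $(1+\delta)^2=3/2$ and

$$\Phi(\lambda):=\frac{2m}{\ell}\big(\exp(\ell\lambda)-1\big).$$

Here $2m\le\Phi'\le\kappa$ and $\Phi\le\Phi'/\ell\le2a/\ell$. By Lemma 3.3 there is a set $X_\theta$ on which $u_k\ge u_{k-1}-3/(m\ell)$ for all $k$. On this set at least $N_2:=m\ell/6$ iterations are needed. Since $1+t\le(t/2)^3$ for $t\ge4$, we have

$$\nu\log\frac{1+\kappa/m}\tau\le3N_1+18N_2\le21\max\{N_1,N_2\}.$$

In both cases some $X_\theta$ enforces (3.6) with unique auxiliary solutions. Take an integer $K$ above the right side of (3.6), and replace $X_\theta$ by its subset $\operatorname{conv}\{x_0,\dots,x_K,z_1(0,0)\}$. The first $K$ iterations do not change. Since $H(\sigma(0,x_j))<0$ for $j\le K$, every point of this polytope other than $z_1(0,0)$ has a positive objective value. Thus $\lambda^*=0$ and the optimal solution is unique. □

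## 4 Rules That Attain the Bounds

Throughout this section $\lambda_k=u_{k-1}$, so that $u_k=p(x_k)$. For every $x^*\in X^*$ we then have

$$\sigma(\lambda_k,x^*)\ge E_{k-1}\,g(x^*)\ge0.\tag{4.1}$$

### 4.1 Weights with Fading Memory

We start with the one-step estimate that underlies the analysis of Crouzeix, Ferland and Schaible, in a form that allows for an approximation error.

**Lemma 4.1** *Let $w\in[1,\kappa]^m$ and suppose that $0\le\Pi^k(y)-\max_iy_i/w_i\le\beta$ for all $y\le0$. Then for every $x^*\in X^*$,*

$$E_k\le(1-A_kB_k)E_{k-1}+\kappa\beta,\qquad A_k:=\min_i\frac{g_i(x^*)}{w_i},\quad B_k:=\min_i\frac{w_i}{g_i(x_k)}.$$

*Proof.* Let $t:=\min_i\sigma_i(\lambda_k,x_k)/w_i\ge0$. Comparing $x_k$ with $x^*$ in the auxiliary problem and using (4.1) shows that $t\ge A_kE_{k-1}-\beta$. By (2.1) we have $E_{k-1}-E_k\ge tB_k$. Since $B_k\le\kappa$, the result follows. □

The lemma suggests the weights $M_i:=\max_{x\in X^*}g_i(x)$. These play the role of the ideal point in the bargaining solution of Kalai and Smorodinsky [1975]. The next lemma finds one optimal solution that is good for all of them.

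**Lemma 4.2** *Every problem in $\mathcal P(m,\kappa,d)$ has a solution $\bar x\in X^*$ with $g_i(\bar x)\ge(1-\rho(r,\kappa))M_i$ for all $i\in I$.*

*Proof.* The sets $K_i:=\{x\in X^*:g_i(x)\ge(1-\rho(r,\kappa))M_i\}$ are convex. Given any $r$ indices, select for each of them a maximizer of $g_i$ on $X^*$, and let $x$ be the average of these points. For each of the $r$ indices, concavity yields

$$g_i(x)\ge\frac{M_i+r-1}r\ge\frac{M_i}r\Big(1+\frac{r-1}\kappa\Big)=(1-\rho(r,\kappa))M_i.$$

Hence any $r$ of the sets $K_i$ intersect. If $r=m$, we are done. Otherwise $r=d+1$, and we apply Helly's theorem: finitely many convex sets in a space of dimension at most $d$ have a common point if every $d+1$ of them do. □

The numbers $M_i$ are unknown. We therefore use the largest denominators observed so far, with old observations slowly discounted.

**Algorithm 4.1** Fading Maximum Weights

1. Set $w^1:=g(x_0)$ and $k:=1$.
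2. Set $\lambda_k:=p(x_{k-1})$ and select a merit function with $0\le\Pi^k(y)-\max_iy_i/w_i^k\le\beta_k$ for all $y\le0$.
3. Compute an optimal solution $x_k$ of $(P_{\lambda_k}^{\Pi^k})$. Set $w_i^{k+1}:=\max\{\frac k{k+1}w_i^k,\ g_i(x_k)\}$ for $i\in I$, increase $k$ by one and go to Step 2.

The algorithm needs neither $\kappa$ nor $d$. With $\beta_k=0$ its auxiliary problems have the same form as those of the normalized method. In particular, they are linear programs when the data are linear.

**Theorem 4.1** *If $\beta_k^{1/k}\to0$, then on every problem in $\mathcal P(m,\kappa,d)$ Algorithm 4.1 satisfies*

$$\limsup_{k\to\infty}E_k^{1/k}\le\rho(r,\kappa).$$

*Proof.* By induction, $w_i^k=\max_{0\le j<k}\frac{j+1}kg_i(x_j)\in[1,\kappa]$. We apply Lemma 4.1 with $x^*=\bar x$ from Lemma 4.2, and write $\rho=\rho(r,\kappa)$.

Since $A_kB_k\ge\kappa^{-2}$ and $\beta_k\to0$, we have $E_k\to0$. All accumulation points of the iterates are therefore optimal, and so $\limsup_kg_i(x_k)\le M_i$. The formula for $w_i^k$ then gives $\limsup_kw_i^k\le M_i$. Consequently, $\liminf_kA_k\ge1-\rho$.

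Fix $q\in(\rho,1)$ and $\delta>0$ with $(1-\rho)/(1+\delta)^2\ge1-q$. Call iteration $k$ *exceptional* if $A_k<(1-\rho)/(1+\delta)$ or $B_k<1/(1+\delta)$. The first inequality holds only finitely often. To count the second, consider $G_k:=\prod_i(kw_i^k)$. This product is nondecreasing in $k$ and satisfies $1\le G_k\le(k\kappa)^m$. If $B_k<1/(1+\delta)$, then $g_i(x_k)>(1+\delta)w_i^k$ for some $i$, and so $G_{k+1}>(1+\delta)G_k$. Hence the number $n_k$ of exceptional iterations among the first $k$ is $O(\log k)$.

In an exceptional iteration we have $E_k\le E_{k-1}$. In any other iteration, $E_k\le qE_{k-1}+\kappa\beta_k$. In both cases,

$$q^{n_k-k}E_k\le q^{n_{k-1}-(k-1)}E_{k-1}+\kappa q^{-k}\beta_k.$$

The series $\sum_kq^{-k}\beta_k$ converges, and so $E_k=O(q^{k-n_k})$. This gives $\limsup_kE_k^{1/k}\le q$, and we let $q\downarrow\rho$. □

Combining Theorems 3.1 and 4.1, we obtain our main result. If $r=1$ or $\kappa=1$, then $\rho(r,\kappa)=0$ and no lower bound is needed.

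**Corollary 4.1** *The minimum over all rules of the supremum of $\limsup_kE_k^{1/k}$ over all runs on problems in $\mathcal P(m,\kappa,d)$ equals $(1-1/r)(1-1/\kappa)$, where $r=\min\{m,d+1\}$.*

### 4.2 The Optimal Number of Iterations

Theorem 4.1 is asymptotic. To match Theorem 3.2, suppose that a positive bound $D\ge E_0$ is known, and define

$$\alpha:=\frac Dm,\qquad\psi(t):=\frac t{t+\alpha},\qquad W(s):=\prod_{i\in I}\psi\Big(\frac{s_i}\kappa\Big),\qquad\Pi(y):=-W(-y)^{1/m}.\tag{4.2}$$

The function $\psi$ is concave and strictly increasing on $\mathbb R_+$, and the geometric mean is concave and increasing. Hence $\Pi$ is a merit function. Maximizing a product of slacks is the idea of the method of centers [Huard, 1967, Boyd and El Ghaoui, 1993], and the potential below is in the spirit of the single-ratio analysis of Radzik [1992]. The saturation through $\psi$ is what produces the sharp quantity $\kappa/m$.

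**Theorem 4.2** *Under Assumption 2.1 and $E_0\le D$, the rule that always selects $\lambda_k=u_{k-1}$ and the merit function (4.2) satisfies*

$$E_N\le3\Big(1+\frac\kappa m\Big)2^{-N/m}D\quad\text{for all }N\ge1.$$

*Proof.* We may assume $E_N>0$. Put $V_k:=W(\sigma(\lambda_k,x_k))$ and $\Delta_k:=\lambda_k-\lambda_{k+1}$. For $k\le N+1$, relation (4.1) gives $V_k\ge\psi(E_{k-1}/\kappa)^m>0$, and so $\Delta_k>0$ by (2.1).

Let $k\le N$, $t:=\Delta_k$ and $t':=\Delta_{k+1}$. The point $x_{k+1}$ is feasible for the $k$th auxiliary problem, with

$$\sigma(\lambda_k,x_{k+1})=\sigma(\lambda_{k+1},x_{k+1})+t\,g(x_{k+1}).$$

By (2.1), some index $i$ satisfies $\sigma_i(\lambda_{k+1},x_{k+1})=t'g_i(x_{k+1})$. Put $y:=g_i(x_{k+1})/\kappa\le1$. Retaining only the increase of the $i$th factor of $W$, we obtain

$$\frac{V_k}{V_{k+1}}\ge\frac{\psi(y(t+t'))}{\psi(yt')}\ge\frac{\psi(t+t')}{\psi(t')},$$

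since the middle expression decreases in $y$. Moreover, $(t+\alpha)(t'+\alpha)\ge\alpha(t+t'+\alpha)$ implies

$$\frac{\psi(t+t')}{\sqrt{\psi(t)\psi(t')}}=\frac{t+t'}{\sqrt{tt'}}\cdot\frac{\sqrt{(t+\alpha)(t'+\alpha)}}{t+t'+\alpha}\ge2\Big(1+\frac{t+t'}\alpha\Big)^{-1/2}\ge2\exp\Big(-\frac{t+t'}{2\alpha}\Big).$$

Hence the potential $Q_k:=V_k/\sqrt{\psi(\Delta_k)}$ satisfies

$$Q_{k+1}\le\tfrac12\exp\Big(\frac{\Delta_k+\Delta_{k+1}}{2\alpha}\Big)Q_k.$$

By (2.1), one factor of $V_1$ is at most $\psi(\Delta_1)$, and so $Q_1\le1$. Using $\sum_k\Delta_k\le D=m\alpha$, we arrive at

$$\psi(E_N/\kappa)^m\le V_{N+1}\le Q_{N+1}\le2^{-N}\exp(m).$$

Since $\psi(E_N/\kappa)\ge E_N/(D+\kappa D/m)$, taking $m$th roots completes the proof. □

For $\kappa\le m$ we use the original method instead. By Lemma 4.1 with $w=\mathbf 1$ and $\beta=0$, it satisfies $E_N\le(1-1/\kappa)^ND$. Together with Theorem 3.2, in which the numerators may be scaled by $D$, this gives the following result.

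**Corollary 4.2** *Let $m\ge2$, $\kappa\ge2$, $d\ge0$ and $0<\tau\le1/2$. The least $N$ for which some rule guarantees $E_N\le\tau D$ on all problems in $\mathcal P(m,\kappa,d)$ with $E_0\le D$ is*

$$\Theta\Big(\min\{m,\kappa\}\log\frac{1+\kappa/m}\tau\Big),$$

*with absolute constants.*

## 5 Normalization

It remains to locate the normalized method, without approximation, among these rules. By Lemma 4.1 its error tends to zero. If we choose $x^*$ in that lemma as an optimal solution nearest to $x_{k-1}$, then $A_k\to1$ and $B_k\ge1/\kappa$. Thus $E_k\le(1-1/\kappa+o(1))E_{k-1}$. We now show that this factor occurs on one fixed linear problem.

**Problem 5.1** *Let $\kappa>1$, $c:=(\kappa-1)/(\kappa+1)$ and $\omega:=(1-c)/7$. On $\mathbb R^2$ define $T(y_1,y_2):=(y_2,-y_1)$ and $Ry:=y+\omega Ty$. Over the box of all $x=(v,z)\in[-c,c]^2\times[-c/2,c/2]^2$, minimize the maximum of the eight ratios*

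$$\frac{z_l}{1+v_l},\qquad\frac{-z_l}{1-v_l},\qquad\frac0{1+(Rz)_l},\qquad\frac0{1-(Rz)_l},\qquad l=1,2.$$

Here $\lambda^*=0$, and the optimal set is given by $z=0$. All denominators lie in $[1-c,1+c]$. Dividing all numerators and denominators by $1-c$ does not affect the method and gives a problem in $\mathcal P(8,\kappa,2)$. The zero ratios do not change $p$, but their denominators enter the auxiliary problems.

**Theorem 5.1** *Start the normalized method on Problem 5.1 at $v=(c,-c)$ and $z=((1+c)\lambda_1,0)$, with $\lambda_1>0$ sufficiently small. Then every auxiliary problem has a unique solution, all errors are positive, and*

$$\lim_{k\to\infty}\frac{E_k}{E_{k-1}}=1-\frac1\kappa.$$

*Proof.* Call $x'=(v',z')$ a *standard point of level* $\lambda>0$ if $v'=(c,-c)$ and $z'=\lambda(1+c,-\xi)$ with $0\le\xi\le\omega$. Such a point satisfies $p(x')=\lambda$. We compute one iteration from $x'$. All $O(\cdot)$ terms refer to $\lambda\downarrow0$ and are uniform in $\xi$.

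The auxiliary problem maximizes $t$ subject to $\sigma(\lambda,x)\ge t\,g(x')$ and $x\in X$. With $h:=\lambda-t$, it minimizes $h$ subject to $x\in X$ and, for $l=1,2$,

$$|\lambda v_l-(\lambda-h)v_l'-z_l|\le h,\tag{5.1}$$

$$|\lambda(Rz)_l-(\lambda-h)(Rz')_l|\le h.\tag{5.2}$$

From (5.1) and $v_l\le c$ we obtain

$$z_1\le(1+c)h,\qquad z_2\le2c\lambda+(1-c)h.\tag{5.3}$$

Equality in both relations forces $v=(c,c)$. Relation (5.2) with $l=1$ gives

$$(\lambda-h)\lambda(1+c-\omega\xi)-\lambda(z_1+\omega z_2)\le h.$$

Substituting (5.3), we find

$$h\ge\bar h:=\frac{\lambda^2(1+c-\omega\xi-2c\omega)}{1+\lambda(2+2c+\omega(1-c-\xi))}>0.$$

Equality $h=\bar h$ requires equality in (5.3). It is therefore possible only at

$$\bar v=(c,c),\qquad\bar z=\big((1+c)\bar h,\ 2c\lambda+(1-c)\bar h\big).$$

We check that this point is feasible with $h=\bar h$ when $\lambda$ is small. It lies in the box. It satisfies (5.1) for $l=1,2$ and (5.2) for $l=1$ with equality. For $l=2$, the left side of (5.2) equals

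$$(2c+\xi+\omega(1+c))\lambda^2+O(\lambda^3)\le(2c+3\omega)\lambda^2+O(\lambda^3),$$

whereas $\bar h\ge(1+c-3\omega)\lambda^2+O(\lambda^3)$. Since $(1+c-3\omega)-(2c+3\omega)=\omega>0$, this constraint holds as well. Hence $(\bar v,\bar z)$ is the unique solution.

Observe now that $T\bar v=(c,-c)$ and $T\bar z=\lambda^+(1+c,-\xi^+)$, where

$$\lambda^+=\frac{2c}{1+c}\lambda+O(\lambda^2),\qquad 0<\xi^+=\frac{(1+c)\bar h}{\lambda^+}=O(\lambda).$$

For small $\lambda$, the point $(T\bar v,T\bar z)$ is thus a standard point of level $\lambda^+$, and $\lambda^+/\lambda$ is bounded above by a constant less than one.

The map $(v,z)\mapsto(Tv,Tz)$ preserves the box. Since $T$ commutes with $R$, it also permutes the eight pairs $(f_i,g_i)$. The computation therefore applies to every iteration, up to this symmetry. The levels tend to zero, and their quotients tend to $2c/(1+c)=1-1/\kappa$. □

In this run the component $v$ circles forever through the four corners of the square. On the same problem, Theorem 4.1 guarantees for Algorithm 4.1 an asymptotic factor below $2/3$ for every $\kappa$.

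## 6 Conclusion

For convex GFP problems on compact sets, the freedom to choose weights and approximations improves the worst-case asymptotic factor from $1-1/\kappa$ to $(1-1/r)(1-1/\kappa)$, and no further. The whole asymptotic gain is available through the weights, at the price of storing $m$ numbers. A decision maker who wants a better guarantee must leave the scheme of Algorithm 2.1, for instance by trying parameters below the best objective value.

Two questions remain open. We do not know whether weights alone achieve the iteration count of Corollary 4.2. We have also not treated the unconstrained variant, in which the constraint functions become arguments of the approximation.
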